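# Elementary guarantees for low-rank evolutionary computation under explicit assumptions

Claude

*Autonomous unpublished manuscript*

**Low-rank reconstruction can tell an evolutionary algorithm where to search. Li et al. gave an arctangent lower bound on the probability that one such method, EVOLER, reaches the global optimum. Their analysis draws on matrix approximation theorems. Here we give short proofs that import no such theorem. We assume a sufficiently fine grid and an elitist, locally convergent search started at the reconstructed optimum. The bound then holds: (1) for problems of exactly low rank, when the sample size accounts for coherence; (2) for entrywise perturbations of these problems that are small compared with the gap between optima, when the pseudo-inverse is thresholded; and (3) for an optimum on the grid and suitably bounded random residuals, either symmetric and unimodal with one competing point, or sub-Gaussian with a large gap. We do not prove the bound for all approximately low-rank problems. A counterexample shows that, for black-box objectives, it is false in that generality.**

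Population methods such as particle swarm optimization (PSO) can stall far from the global optimum. Li et al. [1] address this by reconstructing the objective on an $M\times N$ grid from $s$ rows and $s$ columns, and then searching near the minimum of the reconstruction. Their main theorem is

$$
\Pr\{\mathbf x^T\to\mathbf x^*\}>(1-\epsilon)\,\frac2\pi\arctan\frac{\Delta f}{\Delta E(s)},
\qquad
\Delta E(s)^2=\frac{1+\eta}{MN}\sum_{j>s}\sigma_j^2 .
\tag{1}
$$

Here $\Delta f$ is the gap between the two lowest local minima, $\sigma_j$ are the singular values of the grid matrix $F$, and $\eta$ depends on $s$. When $\Delta E(s)=0$, the arctangent is read as $\pi/2$. The Methods of ref. 1 assume $\operatorname{rank}F=r$ and $s=O(r\log(r/\epsilon))$. The main text also applies (1) to matrices of approximately low rank.

The reconstruction step has a long history. Ref. 1 relies on relative-error CUR bounds such as those of Drineas et al. [2]. The results closest to ours are the exact recovery theorems of Hamm and Huang [3] and the spectral-norm analysis of thresholded reconstruction by Chiu and Demanet [4]. Both build on matrix concentration results. Entrywise bounds are classical for submatrices of maximal volume [5], which have also been used for optimization [6].

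In this article a dimension count settles the exact-rank case, and a product of contractions with one algebraic identity settles the perturbed case. The arctangent follows from a first-moment inequality. Each proof is self-contained.

There are two limits to what we claim. First, we fall short of the unrestricted approximate-rank statement, which Proposition 3 refutes. Second, we worked from the main text and Methods of ref. 1. Its Supplementary Information, which contains the original proof and sampling densities, was not available to us. Our precise hypotheses may therefore differ from those used there, and our comparison of simplicity is with the cited reconstruction theory.

## Optimization with a sampled low-rank model

Let $f$ be continuous on a compact rectangle $\Omega$, with a unique global minimizer $\mathbf x^*$. Suppose that every other local minimizer has value at least $f(\mathbf x^*)+\Delta f$, where $\Delta f>0$. Let $F$ hold the values of $f$ on an $M\times N$ grid $X\subset\Omega$. We assume throughout that $0<\epsilon<1$ and that the grid resolves the gap:

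$$\gamma:=\min_X f-f(\mathbf x^*)<\Delta f .$$

A grid point $\mathbf y$ is a *rival* if $f(\mathbf y)\ge f(\mathbf x^*)+\Delta f$.

### Reconstruction

Given lists $\mathcal R,\mathcal C$ of $s$ row and $s$ column indices, EVOLER forms

$$
\hat F=F(:,\mathcal C)\,W\,F(\mathcal R,:),\qquad W=A^\dagger,\qquad A=F(\mathcal R,\mathcal C).
\tag{2}
$$

Write $\hat f$ for the corresponding function on $X$, and $\hat{\mathbf x}$ for any minimizer of $\hat f$.

The lists contain the outcomes of $s$ independent draws from densities $p$ and $q$, respectively. This covers sampling with replacement, and also sampling in which repeated indices are redrawn.

Let $L=U\Sigma V^\top$ be the thin singular value decomposition of a matrix of rank $r\ge1$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$, written as column vectors. Our sampling condition is

$$
\|u_i\|^2\le\mu r\,p_i,\qquad \|v_j\|^2\le\mu r\,q_j\quad\text{for all }i,j,
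\qquad s\ge\mu r\log\frac{8r}{\epsilon}.
\tag{3}
$$

Leverage-score sampling has $\mu=1$. For uniform sampling, $\mu$ is the coherence of $L$. Let $\rho$ be the largest ratio between two positive entries of $p$, or between two positive entries of $q$. Uniform sampling has $\rho=1$.

### Evolutionary search

Let $\mathbf x^T\in\Omega$ be the best point found by generation $T$. We require:

**(S)** $f(\mathbf x^0)\le f(\hat{\mathbf x})$, the values $f(\mathbf x^T)$ never increase, and almost surely every accumulation point of $(\mathbf x^T)$ is a local minimizer.

Unmodified PSO has no general guarantee of local convergence [7]. However, any method that keeps its best point satisfies (S) once it evaluates $\hat{\mathbf x}$ and makes one local random trial per generation (Methods).

## Results

### Exact and approximate low rank

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

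**Theorem 1.** *Assume (S) and (3).*

*(a) If $F=L$, then $\hat F=F$ with probability greater than $1-\epsilon$.*

*(b) Suppose that $\|F-L\|_{\max}\le\delta$ with $\delta>0$. Form $W$ after setting to zero the singular values of $A$ that are at most $\sqrt s\,\delta$. Then, with probability greater than $1-\epsilon$,*

$$\|F-\hat F\|_{\max}\le45\rho s^{3/2}\delta .$$

*In case (a), and in case (b) when $\Delta f>\gamma+90\rho s^{3/2}\delta$, we have*

$$\Pr\{\mathbf x^T\to\mathbf x^*\}>1-\epsilon .$$

*In particular, (1) holds.*

Part (a) is the published bound under the rank hypothesis printed in ref. 1, with the reconstruction unchanged. It extends to the tensor reconstruction of ref. 1 in any dimension (Methods). Part (b) needs a known bound $\delta$, but no assumption on the distribution of the residual.

### The arctangent factor

The next result applies to any random reconstruction. Put $e=\hat f-f$ and $\theta=\Delta f/\Delta E(s)$. A symmetric random variable $D$ is *unimodal* if $u\mapsto\Pr\{D\ge u\}$ is convex on $(0,\infty)$.

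**Theorem 2.** *Assume (S), $\mathbf x^*\in X$ and $\Delta E(s)>0$. The assumptions on $e$ below need hold only conditionally on an event of probability at least $1-\epsilon$.*

*(a) Fix a rival $\mathbf y$. Suppose that $e(\mathbf x^*)-e(\mathbf y)$ is symmetric and unimodal, and that $\mathbb E|e(\mathbf x^*)|$ and $\mathbb E|e(\mathbf y)|$ are at most $\Delta E(s)$. Then*

$$\Pr\{\hat f(\mathbf x^*)<\hat f(\mathbf y)\}>(1-\epsilon)\frac2\pi\arctan\theta .$$

*Hence (1) holds for every $\theta>0$ if no other rival can be selected as $\hat{\mathbf x}$.*

*(b) Suppose that $\Pr\{|e(\mathbf x)|\ge u\}\le2\exp(-u^2/(2\Delta E(s)^2))$ for all $\mathbf x\in X$ and $u>0$. Then (1) holds, with any number of rivals, whenever $\theta\ge\max\{8,4\sqrt{\log(MN)}\}$.*

Centred, jointly Gaussian residuals with variances at most $\Delta E(s)^2$ meet the distributional assumptions of both parts, whatever their correlations.

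### Failure of the unrestricted bound

**Proposition 3.** *Let $n\ge3$ and $0<\omega\le1$, and divide $[0,3n]^2$ into $n^2$ squares of side $3$. Consider a randomized algorithm that learns about $f$ only through evaluations and returns an evaluated point. Suppose that, when run on the constant function $1$, it evaluates points in the interiors of at most $Q$ squares.*

*Then there is a continuous $f$ with the following properties.*

- *Its minimizer lies on a $3n\times3n$ grid, and $\Delta f=3\omega$.*
- *The nonzero singular values of $F$ are $3n$ and $6\omega$, and its best rank-one approximation is the all-ones matrix.*
- *The algorithm finds a value below $f(\mathbf x^*)+\Delta f$ with probability at most $Q/n^2$.*

For EVOLER with $K$ particles and $T$ generations, we may take $Q=2sn+K(T+1)$. For fixed $s,K,T$, the success probability therefore tends to zero as $n$ grows. The same is true for $T=\infty$ if, on a constant function, the search stays within a fixed distance of $\hat{\mathbf x}$.

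Yet for $s\ge2$ we have $\Delta E(s)=0$, so (1) promises success with probability greater than $1-\epsilon$. Starting the singular-value tail at $j=2$ does not repair this, because $\theta=3n/(2\sqrt{1+\eta})$ still tends to infinity. Nor does sampling by the leverage scores of the best rank-one approximation, because those scores are uniform.

## Discussion

Under the exact-rank hypothesis, the guarantee needs only that the sampled rows and columns span the row and column spaces. For approximate rank, an average residual is not enough, since a small average can conceal the optimum. Theorem 1 controls the largest entry instead, while Theorem 2 assumes control of the residual at individual points.

The example also explains the factor $\mu$ in (3). Regarded as an exact rank-two matrix, it has coherence $n+\tfrac12$. Its rank-two leverage scores would expose the optimum, but a black-box method does not know them.

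Finally, some restriction on the rivals in Theorem 2 is unavoidable. Suppose that the residuals are independent with law $\mathcal N(0,\Delta E(s)^2)$, and that all other grid points lie exactly $\Delta f$ above $\mathbf x^*$. For fixed $\theta$, the probability that $\hat{\mathbf x}=\mathbf x^*$ then tends to zero as $MN$ grows.

## Methods

Unmarked norms are Euclidean or spectral. Put $\kappa=\mu r$. Since $\sum_jv_jv_j^\top=I_r$, summing (3) gives $\kappa\ge r\ge1$. Also by (3),

$$r(1-1/\kappa)^s<re^{-s/\kappa}\le\epsilon/8.\tag{4}$$

### From the reconstruction to the optimum

Suppose that $\hat{\mathbf x}$ is not a rival. By (S), every accumulation point of $(\mathbf x^T)$ is almost surely a local minimizer of value below $f(\mathbf x^*)+\Delta f$. It must be $\mathbf x^*$, and compactness gives $\mathbf x^T\to\mathbf x^*$.

It therefore suffices to show that $\hat{\mathbf x}$ is not a rival. Comparing $\hat{\mathbf x}$ with the best grid point gives

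$$f(\hat{\mathbf x})\le f(\mathbf x^*)+\gamma+2\|F-\hat F\|_{\max}.\tag{5}$$

Thus the last assertion of Theorem 1 follows from parts (a) and (b).

### Reconstructing a problem of exact rank

We prove Theorem 1(a) by a coupon-collector count, of the kind used to sample determinantal point processes [8].

Let $\Pi$ project onto the orthogonal complement of the first $k$ sampled vectors $v_j$, and let $m_k=\operatorname{rank}\Pi$. The next draw enlarges their span with probability

$$
\sum_{j:\,\Pi v_j\ne0}q_j\ \ge\ \frac1\kappa\sum_j\|\Pi v_j\|^2=\frac{m_k}{\kappa}.
$$

Hence $\Pr\{m_s\ge1\}\le\mathbb E m_s\le r(1-1/\kappa)^s<\epsilon/8$. The same holds for the vectors $u_i$.

So, with probability greater than $1-\epsilon$, both $\tilde U=U(\mathcal R,:)$ and $H=\Sigma V(\mathcal C,:)^\top$ have rank $r$. Then $A^\dagger=(\tilde UH)^\dagger=H^\dagger\tilde U^\dagger$, and

$$\hat F=(UH)(H^\dagger\tilde U^\dagger)(\tilde U\Sigma V^\top)=F.\qquad\square$$

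*Higher dimensions.* Let $F=G\times_1U_1\cdots\times_dU_d$ be a minimal Tucker decomposition with orthonormal factors and ranks at most $r$. Sample each mode with a density satisfying the leverage inequality in (3), and take $s\ge\mu r\log(dr/\epsilon)$. By the same count, all sampled factors $\tilde U_k$ have full column rank with probability greater than $1-\epsilon$.

In mode $k$, the sampled fibres unfold to $U_kH_k$ and their intersection unfolds to $\tilde U_kH_k$. Here $H_k=G_{(k)}(\bigotimes_{l\ne k}\tilde U_l)^\top$ has full row rank. Equation (6) of ref. 1 multiplies the intersection tensor $G\times_1\tilde U_1\cdots\times_d\tilde U_d$ in mode $k$ by

$$U_kH_k(\tilde U_kH_k)^\dagger=U_k\tilde U_k^\dagger .$$

It therefore returns $F$. This exact tensor identity is known [9]. The deduction of convergence above does not depend on the dimension.

### Bounding the expansion coefficients

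For approximate rank we need the sampled columns to span with small coefficients. The following lemma replaces the matrix Chernoff inequality used in ref. 4. It combines the randomized Kaczmarz estimate of Strohmer and Vershynin [10] with the telescoping expansion of that iteration [11].

**Lemma 4.** *Under (3), with probability greater than $1-\epsilon/2$, every column of $L$ can be written as $L(:,j)=L(:,\mathcal C)\beta$ with $\|\beta\|_1\le2\sqrt{\rho s}$. The same holds for rows.*

*Proof.* Let $j_1,\dots,j_s$ be the independent draws, and put $w_k=v_{j_k}/\sqrt{\kappa q_{j_k}}$. Then $\|w_k\|\le1$ and $\mathbb E\,w_kw_k^\top=I/\kappa$.

Define $P_0=I$ and $P_k=(I-w_kw_k^\top)P_{k-1}$. For any vector $z$, put $c_k=\langle w_k,P_{k-1}z\rangle$. Then

$$P_kz=P_{k-1}z-c_kw_k,\qquad \|P_kz\|^2\le\|P_{k-1}z\|^2-c_k^2.\tag{6}$$

For fixed $z$, the conditional mean of $c_k^2$ given the earlier draws is $\|P_{k-1}z\|^2/\kappa$. Summing over an orthonormal basis gives $\mathbb E\|P_s\|_F^2\le r(1-1/\kappa)^s$. By (4) and Markov's inequality, $\|P_s\|\le1/2$ with probability greater than $1-\epsilon/2$.

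On this event, fix any $j$ and take $z=(I-P_s)^{-1}v_j$. Then $\|z\|\le2\|v_j\|$. Telescoping both relations in (6) gives

$$v_j=\sum_kc_kw_k,\qquad \sum_kc_k^2\le\|z\|^2\le4\kappa q_j .$$

Thus $v_j=\sum_k\beta_kv_{j_k}$, where $\beta_k=c_k/\sqrt{\kappa q_{j_k}}$ and $\|\beta\|^2\le4\rho$. Cauchy–Schwarz gives $\|\beta\|_1\le2\sqrt{\rho s}$, and merging repeated indices cannot increase this norm. Multiplying the expansion by $U\Sigma$ proves the claim for columns. Transposition gives the claim for rows. $\square$

### Reconstructing a problem of approximate rank

We prove Theorem 1(b). Put $\tau=\sqrt s\,\delta$ and $\lambda=1+2\sqrt{\rho s}$. Thresholding, as in ref. 4, ensures that

$$\|W\|\le1/\tau,\qquad\|A-AWA\|\le\tau,$$

and that $AW$ and $WA$ are orthogonal projections.

Assume both conclusions of Lemma 4, which hold together with probability greater than $1-\epsilon$. Fix $(i,j)$. Choose a row vector $\alpha$ and a column vector $\beta$, each of $\ell_1$ norm at most $\lambda-1$, such that

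$$L(i,:)=\alpha L(\mathcal R,:),\qquad L(:,j)=L(:,\mathcal C)\beta .$$

With $a=F(i,\mathcal C)$ and $b=F(\mathcal R,j)$, define

$$g=a-\alpha A,\qquad h=b-A\beta,\qquad \zeta=F_{ij}-a\beta-\alpha b+\alpha A\beta .$$

These expressions are linear in $F$ and vanish when $F$ is replaced by $L$. They can therefore be evaluated on $F-L$, which gives

$$\|g\|\le\lambda\tau,\qquad\|h\|\le\lambda\tau,\qquad|\zeta|\le\lambda^2\delta .$$

Now $F_{ij}=\zeta+\alpha A\beta+g\beta+\alpha h$ and $\hat F_{ij}=(\alpha A+g)W(A\beta+h)$. Subtracting,

$$
F_{ij}-\hat F_{ij}=\zeta+\alpha(A-AWA)\beta+g(I-WA)\beta+\alpha(I-AW)h-gWh .
$$

Each of the five terms has absolute value at most $\lambda^2\tau$. Since $\lambda^2\le9\rho s$, their sum has absolute value at most $45\rho s^{3/2}\delta$. $\square$

### Deriving the arctangent bound

We prove Theorem 2. Condition on the event in its statement, which accounts for the factor $1-\epsilon$. We must show that the conditional failure probability is less than

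$$1-\frac2\pi\arctan\theta=\frac2\pi\arctan\frac1\theta .$$

This quantity is at least $1/2$ for $\theta\le1$. For $\theta>1$ it exceeds $1/(2\theta)$, by strict concavity of the arctangent on $[0,1]$. It therefore suffices to show that the failure probability is less than $1/2$ and at most $1/(2\theta)$.

(a) Put $D=e(\mathbf x^*)-e(\mathbf y)$ and $\psi(u)=\Pr\{D\ge u\}$. Failure implies $D\ge\Delta f$. On $(0,\infty)$, the function $\psi$ is convex, is at most $1/2$ and tends to zero. Hence $\psi(\Delta f)<1/2$. Convexity and symmetry also give the first-moment form of Gauss's inequality:

$$
2\Delta f\,\psi(\Delta f)\le\int_0^{2\Delta f}\psi(u)\,du\le\tfrac12\mathbb E|D|\le\Delta E(s).
$$

Thus $\psi(\Delta f)\le1/(2\theta)$.

(b) Here $\gamma=0$. By (5), selecting a rival requires $|e(\mathbf x)|\ge\Delta f/2$ at some grid point. A union bound shows that this has probability at most

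$$2MN\exp(-\theta^2/8)\le2\exp(-\theta^2/16)<\frac1{2\theta}<\frac12 .$$

We used $MN\le\exp(\theta^2/16)$, and $\exp(\theta^2/16)>4\theta$ for $\theta\ge8$. $\square$

### Constructing the counterexample

We prove Proposition 3 by the standard hidden-entry argument; ref. 12 gives a version for CUR error estimation.

Use the midpoints of the unit cells as the grid. Let $\phi$ be even and linear on $[0,1]$ and $[1,3/2]$, with $\phi(0)=2$, $\phi(1)=-1$ and $\phi(u)=0$ for $|u|\ge3/2$. For a square $B$ with centre $(b_1,b_2)$, put

$$f_B(\mathbf x)=1-\omega\,\phi(x_1-b_1)\,\phi(x_2-b_2).$$

The minimum is $1-4\omega$, attained at the centre. A value below $1-\omega$ requires both factors to be positive, and in that region the centre is the only local minimizer. The points $(b_1\pm1,b_2\pm1)$ are local minimizers of value $1-\omega$. So $\Delta f=3\omega$.

On the grid, each factor has nonzero entries $(-1,2,-1)$. It is orthogonal to the all-ones vector and has norm $\sqrt6$. This gives the stated singular values and best rank-one approximation.

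Run the algorithm on the constant function $1$. By averaging, the interior of some square $B$ is entered with probability at most $Q/n^2$. With the same random choices, the run on $f_B$ is identical until it enters that interior. With probability at least $1-Q/n^2$, it therefore sees only the value $1$. $\square$

### Enforcing local convergence

Take any method that keeps its best point, and include $\hat{\mathbf x}$ in its initial population. Fix $\ell>0$. In each generation, evaluate one extra point drawn uniformly from the part of $\Omega$ within distance $\ell$ of the current best point. We verify (S) by the usual random-search argument [13].

Suppose that an accumulation point $\mathbf z$ is not a local minimizer. By continuity, there is a disc of rational centre and radius, contained in $\Omega$ and within distance $\ell/2$ of $\mathbf z$, on which $f<f(\mathbf z)$. This disc lies within the trial region in infinitely many generations. It is never hit, because $f(\mathbf x^T)\ge f(\mathbf z)$ for every $T$.

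For a fixed disc, however, each such generation has a conditional hitting probability bounded below by a positive constant. Missing it infinitely often without ever hitting it has probability zero. There are only countably many such discs, so (S) holds. $\square$
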